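# RECOVERING A NETWORK WITH AFFINE ARC PERFORMANCE FUNCTIONS FROM ITS TRAVEL TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When arc travel times are affine in arc volumes and input flows are stepwise, a traffic network can be loaded exactly in continuous time. The resulting functions have many breakpoints, which make the computation expensive. We show that these breakpoints reveal the network. All slopes and intercepts are assumed positive, and travel times are assumed to be observed exactly.

The first result concerns fixed paths. One sufficiently small pulse is sent along each path in turn, at any rate outside a finite set, and path travel times are observed for all departure times. These functions determine the number of arcs on each path, their order, their parameters, and which arcs the paths share. No further condition on the parameters is needed.

The second result concerns user equilibrium with one origin and one destination. A network that uses all its arcs in a steady state is exposed to a family of small changes in demand, each with two steps. Only the origin-destination travel time is observed. Among acyclic networks without parallel arcs that satisfy three explicit conditions, this determines the graph and every arc performance function. The conditions hold for almost all parameter values. Both proofs yield reconstruction procedures.

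# CHAPTER 1: INTRODUCTION

A Dynamic Traffic Assignment (DTA) model takes a network and a demand and predicts travel times. A trip reports only the total time spent on its arcs, so one expects information about the network to be lost. In this paper we ask how much is lost when the travel time of each arc is an affine function of the flow it contains.

## 1.1 The Reconstruction Problem

Farver (2001) treats two problems for this model. In the Dynamic Network Loading Problem (DNLP), path flows are given. In the DTA problem, origin-destination (O-D) demands are given and users choose fastest paths. We reverse both. The observer chooses stepwise inputs and records end-to-end travel times, but is told nothing about the arcs, not even how many there are. The problem is to find them.

## 1.2 Motivation

In other familiar models this cannot be done. A static path cost is a sum and does not depend on the order of the arcs. Point queues in series act as one queue with the smallest capacity, as in the classical results of Avi-Itzhak (1965) and Friedman (1965).

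Theorem 4 of Farver (2001) suggests that affine arcs behave differently. A breakpoint in the exit rate of an arc can cause a later breakpoint in the same exit rate. We call the later breakpoint an *echo*. Farver regards the growing number of breakpoints as the likely limit on exact computation. Each echo, however, is produced by a particular arc, and its time and size depend on where that arc lies.

## 1.3 Objectives and Contributions

For positive slopes and intercepts and exact observations, we show that:

- the travel time function produced by one sufficiently small pulse distinguishes a path from every other sequence of arcs (Theorem 1);
- one such pulse per path, at any rate outside a finite set, determines a whole system of paths and shared arcs (Theorem 2);
- within a class of *regular* single O-D networks in steady state, the equilibrium travel times under small two-step demands determine the network (Theorem 3); and
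- almost every such steady network is regular (Theorem 4).

Examples show that neither the smallness of the pulse nor regularity can simply be omitted.

## 1.4 Background

### 1.4.1 Affine Arc Performance Functions

Friesz et al. (1993) introduced the model and proved that it is First In First Out (FIFO). Xu et al. (1999) studied its loading, Zhu and Marcotte (2000) the existence of equilibria, and Han and Friesz (2012) the continuity of the path delay operator. The closest earlier work is that of Farver (2001) and of Carey and McCartney (2002, 2003), who analyze the recurring changes in the outflow of one arc. Daganzo (1995) questions the physical meaning of arcs of this kind. These studies take the network as known. We know of no earlier result that recovers it from travel times.

### 1.4.2 Dynamic Equilibria

Indexing a single-origin equilibrium by departure time is due to Kuwahara and Akamatsu (1993). Our equations (6) are the affine counterpart of the point queue equations of Akamatsu (2000) and Koch and Skutella (2011). The uniqueness argument in Lemma 5 is a cut comparison of the kind used by Cominetti, Correa and Larré (2015).

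### 1.4.3 Inverse Problems on Networks

Network tomography infers link delays or routing trees from statistics of end-to-end probes; see Castro et al. (2004). Gutkin and Smilansky (2001) and Kurasov and Nowaczyk (2005) recover graphs with rationally independent edge lengths from their spectra. We borrow their idea of separating echoes by the arithmetic of the lengths. The use of nonlinear interactions between small inputs as a source of information follows the principle of Kurylev, Lassas and Uhlmann (2018). We use no theorem from these papers.

## 1.5 Outline

Chapter 2 treats the DNLP, first for one path and then for a general network. Chapter 3 treats the DTA problem. Chapter 4 discusses limitations and open questions.

# CHAPTER 2: RECONSTRUCTION FROM DYNAMIC NETWORK LOADING

## 2.1 Discussion of Assumptions

In this chapter a *network* is a finite set of arcs together with a finite indexed family of paths. A path is a nonempty sequence of distinct arcs, and every arc lies on some path. Nodes are not part of this description, since paths that meet only at a node do not affect one another. Two networks are *isomorphic* if a bijection of their arcs preserves every path and every performance function.

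Path travel times are observed for all departure times. When no flow departs, the travel time is that of a probe vehicle of zero mass, which the DNLP also supplies.

## 2.2 Notation and Definitions

Stepwise functions are right-continuous and have finitely many breakpoints on bounded intervals. A prime denotes a right derivative.

**Arc Variables**

- $u_a(t), v_a(t)$: entrance and exit flow rates of arc $a$;
- $X_a(t)$: total flow on arc $a$;
- $\alpha_a>0,\ \beta_a>0$: slope and intercept of its performance function;
- $s_a(t)$: exit time of a vehicle that enters at time $t$.

**Path Variables**

- $f_p(t)$: departure flow rate on path $p$;
- $S_p(t)$: arrival time for a departure at time $t$, the composition of the $s_a$ along $p$.

## 2.3 Formulation of the Loading Problem

The arcs satisfy

$$X_a'=u_a-v_a,\qquad s_a(t)=t+\beta_a+\alpha_aX_a(t).\tag{1}$$

In terms of rates, arc performance and flow propagation read

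$$s_a'(t)=1+\alpha_a\big(u_a(t)-v_a(t)\big),\qquad v_a(s_a(t))=\frac{u_a(t)}{s_a'(t)}.\tag{2}$$

The second equation also holds for the flow of each path separately. Flow that leaves an arc enters the next arc of its path at once.

The following facts are known for an initially empty network. We recall the argument because Chapter 3 starts from a steady state.

**Lemma 1** (Friesz et al., 1993; Farver, 2001): *Suppose that at all sufficiently early times the network is in a given steady state, possibly empty, with $u_a=v_a<1/\alpha_a$. Then stepwise path flows have a unique loading. Its rates are stepwise, and $s_a'>0$ and $v_a<1/\alpha_a$ at all times.*

**Proof of Lemma 1:**

Let $\Delta=\min_a\beta_a$, and suppose that the claims hold before time $t_1$. Since $s_a(t)\ge t+\Delta$, equations (2) determine all exit rates, and hence all entrance rates, before $t_1+\Delta$. These rates are stepwise. If $\alpha_av_a(t)<1$, then $s_a'(t)>\alpha_au_a(t)\ge0$, and so $\alpha_av_a(s_a(t))<1$. The claims therefore hold before $t_1+\Delta$. □

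## 2.4 Analysis of the Reconstruction Problem

### 2.4.1 Properties of a Pulse

A *pulse* of mass $m>0$ and headway $h_0>0$ is a departure rate of $1/h_0$ on $[0,mh_0)$, on one path $p$ of an otherwise empty network. Number the arcs of $p$ from $1$ to $n$, and put

$$h_i=h_0+\alpha_1+\dots+\alpha_i,\qquad \rho_i=h_i/h_{i-1},\qquad B_i=\beta_1+\dots+\beta_i,\qquad B_0=0.$$

The pulse is *short* if $mh_{i-1}\le\beta_i$ for every $i$.

**Lemma 2:** *A pulse is short if and only if $S_p$ is linear on $[0,mh_0]$. For a short pulse, $s_i(t)=t+\beta_i$ when $t\le B_{i-1}$. The slope of $s_i$ is $\rho_i$ on $[B_{i-1},B_{i-1}+mh_{i-1})$, is $1/\rho_i$ on $[B_i,B_i+mh_i)$, and is $1$ elsewhere.*

**Proof of Lemma 2:**

For $0\le\nu<m$, let $T_i(\nu)$ be the time at which the vehicle preceded by mass $\nu$ leaves arc $i$, with $T_0(\nu)=h_0\nu$. Then $T_i(0)=B_i$. Since $u_i(T_{i-1})T_{i-1}'=1$, equations (2) give

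$$T_i'=\alpha_i+\big(1-\alpha_iv_i(T_{i-1})\big)T_{i-1}'.$$

The factor in parentheses lies in $(0,1]$. Hence $T_i'\le h_i$, and $T_n'(\nu)=h_n$ exactly when $v_i(T_{i-1}(\nu))=0$ for every $i$. This is the case at $\nu=0$.

If $S_p$ is linear on $[0,mh_0]$, it is therefore the case for all $\nu<m$, and $T_{i-1}(\nu)=B_{i-1}+h_{i-1}\nu$. As $v_i(B_i)>0$, this time never equals $B_i$, so the pulse is short.

Conversely, let the pulse be short. By induction on $i$, all of it enters arc $i$, at rate $1/h_{i-1}$, before any of it leaves. It then leaves at rate $1/h_i$. Thus $S_p$ is linear on $[0,mh_0]$, and (2) gives the stated slopes. □

Define increasing functions

$$g_i(t)=\begin{cases}t+m\alpha_i,&t\le\beta_i,\\ \beta_i+m\alpha_i+(t-\beta_i)/\rho_i,&\beta_i\le t\le\beta_i+mh_i,\\ t,&t\ge\beta_i+mh_i,\end{cases}$$

and let $G=g_n\circ\dots\circ g_1$. For a short pulse, Lemma 2 gives $s_i(B_{i-1}+t)=B_i+g_i(t)$ when $t\ge mh_{i-1}$. Also $g_i(mh_{i-1})=mh_i$. Consequently

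$$G(t)=\begin{cases}t+m(h_n-h_0),&t\le mh_0,\\ S_p(t)-B_n,&t\ge mh_0,\end{cases}\qquad B_n=S_p(0),\qquad h_n=h_0S_p'(0).\tag{3}$$

Thus $G$ and $h_n$ are observed.

Let $J_i=[t_i^-,t_i^+]$ be the preimage of $[\beta_i,\beta_i+mh_i]$ under $g_{i-1}\circ\dots\circ g_1$. Away from the endpoints of these intervals, the chain rule gives

$$\log G'=-\sum_{i=1}^n(\log\rho_i)\,\mathbf 1_{J_i}.\tag{4}$$

### 2.4.2 Uniqueness of the Reconstruction: Analysis of One Path

Let $\omega$ be the least of the intercepts of the network and the nonzero absolute differences between them. A pulse is *small* if

$$3mh_n<\omega.$$

A small pulse is short. Equal intercepts are permitted.

**Lemma 3:** *Suppose that unequal intercepts on $p$ differ by more than $3mh_n$. Then:*

*(i) the positive jumps of $\log G'$ sum to $\log(h_n/h_0)$; and*

*(ii) there is exactly one pair $x<y$ such that $G'$ falls at $x$, rises by a factor $\rho>1$ at $y$, and $y-x\le mh_0\rho$. This pair is $x=\beta_1$, $y=\beta_1+mh_1$.*

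**Proof of Lemma 3:**

Each $g_j$ moves a point to the right by an amount between $0$ and $m\alpha_j$. Hence $\beta_i-mh_n\le t_i^-\le\beta_i$. We claim that

$$t_i^+=\beta_i+m\Big(h_0+\sum_{j\le i,\ \beta_j\le\beta_i}\alpha_j\Big).\tag{5}$$

Call the right side $t$, and apply $g_1,g_2,\dots$ to it in turn. All the images lie in $[\beta_i,\beta_i+2mh_n]$. Thus $g_j$ adds $m\alpha_j$ if $\beta_j>\beta_i$, and adds nothing if $\beta_j<\beta_i$. If $j\le i$ and $\beta_j=\beta_i$, then by induction the argument of $g_j$ is

$$t+m\sum_{l<j,\ \beta_l>\beta_i}\alpha_l\ \ge\ \beta_j+mh_j,$$

so $g_j$ again adds nothing. Equality holds for $j=i$, which proves (5).

By (5) and the separation of the intercepts, the points $t_i^+$ are distinct. If $\beta_l\ne\beta_i$, then $|t_i^+-t_l^-|>mh_n$. If $\beta_l=\beta_i$, then $t_l^-\le\beta_i<t_i^+$. No left endpoint is therefore a right endpoint. By (4), $G'$ rises exactly at the points $t_i^+$, by the factors $\rho_i$. Their product is $h_n/h_0$, which proves (i).

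For (ii), write $y=t_i^+$ and $x=t_l^-$. We have

$$y-x\le mh_0\rho_i=m\Big(h_0+\alpha_i\frac{h_0}{h_{i-1}}\Big)\le m(h_0+\alpha_i)\le mh_n.$$

Hence $\beta_l=\beta_i$, and (5) gives $y-x\ge t_i^+-\beta_i\ge m(h_0+\alpha_i)$. Comparing the two bounds yields $h_{i-1}=h_0$ and $x=\beta_i$. Thus $i=1$ and $[x,y]=J_1$. This pair does have the required properties. □

**Theorem 1** *Load a path with a small pulse of any headway. If a second path, of any length and with any positive parameters, has the same arrival time function under the same pulse, then the two paths have the same sequence $(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$.*

**Proof of Theorem 1:**

Mark the quantities of the second path with a tilde. The pulse need not be small for that path, but by Lemma 2 it is short. By (3), $\tilde G=G$ and $\tilde h_{\tilde n}=h_n$.

Apply (4) to the second path. The positive jumps of $\log G'$ sum to at most $\sum_i\log\tilde\rho_i=\log(h_n/h_0)$. Equality holds only if no point is both a left endpoint and a right endpoint of intervals $\tilde J_i$. By Lemma 3(i), equality does hold.

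It follows that $G'$ falls at the left end of $\tilde J_1$ and rises by a factor of at least $\tilde\rho_1$ at its right end. The length of $\tilde J_1$ is $mh_0\tilde\rho_1$. Lemma 3(ii) gives $\tilde J_1=J_1$, so $\tilde\beta_1=\beta_1$ and $\tilde\alpha_1=\alpha_1$.

Now replace $G$ by $G\circ g_1^{-1}$ and $h_0$ by $h_1$. The hypothesis of Lemma 3 still holds, so the argument applies to the remaining arcs. Both sequences end when the headway reaches $h_n$. □

### 2.4.3 Uniqueness of the Reconstruction for General Networks

Call $h_0$ *admissible* if, on each path, the $3^n$ products $\prod_i\rho_i^{c_i}$ with $c_i\in\{-1,0,1\}$ are distinct.

**Theorem 2** *For every network, all but finitely many headways are admissible. Load each path $p$ separately with a small pulse of admissible headway, and record $S_q$ for every path $q$. Any network with the same path indices that gives the same records is isomorphic to the first.*

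**Proof of Theorem 2:**

An inadmissible headway solves one of finitely many equations $\prod_i\rho_i^{c_i}=1$ with $0\neq c\in\{-2,\dots,2\}^n$. Let $i$ be the last index with $c_i\ne0$. As a rational function of $h_0$, the product has a zero or a pole at $-(\alpha_1+\dots+\alpha_i)$. It is not constant, so the equation has finitely many solutions.

By Theorem 1, corresponding paths of the two networks have the same parameter sequences. In particular the pulses are small and admissible in both. It remains to show that the records decide whether the $i$th arc of $p$ is the $j$th arc of another path $q$.

Consider the pulse on $p$. An arc outside $p$ is empty, and its exit time function has slope $1$. By Lemma 2, the function of the $i$th arc of $p$ has four distinct breakpoints, at which its slope is multiplied by $\rho_i,\rho_i^{-1},\rho_i^{-1},\rho_i$. Hence

$$\frac{S_q'(t)}{S_q'(t-)}=\prod_i\rho_i^{c_i(t)},\qquad c_i(t)\in\{-1,0,1\}.$$

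Here $c_i(t)\ne0$ exactly when $q$ contains that arc and a probe departing at $t$ enters it at one of the four breakpoints. By admissibility, $S_q$ determines every $c_i(t)$.

If $c_i$ vanishes identically, the arc is not on $q$. Otherwise, let $t_*$ be the first time with $c_i(t_*)\neq0$. The probe departing at $t_*$ enters the arc at time $B_{i-1}$. Suppose that the arc is the $j$th on $q$, and let $B^q_{j-1}$ be the sum of the preceding intercepts on $q$. No arc contains more than $m$ units of flow, and only arcs of $p$ contain any. Thus

$$0\le B_{i-1}-t_*-B^q_{j-1}\le m(h_n-h_0)<\omega.$$

The numbers $B^q_0,B^q_1,\dots$ are at least $\omega$ apart, so these inequalities determine $j$. □

In particular, non-isomorphic networks never have the same map from path flows to path travel times.

## 2.5 Construction of a Reconstruction Algorithm

Given the records of Theorem 2, the proofs yield the following finite algorithm.

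**Step 0: (Initialization)** For each path, compute $G$ and $h_n$ from (3), and set $h=h_0$.

**Step 1: (Main Loop)** For each path, while $h<h_n$:

- find $x<y$ such that $G'$ falls at $x$, rises by a factor $\rho$ at $y$, and $y-x\le mh\rho$;
- append an arc with $\beta=x$ and $\alpha=(y-x)/m-h$;
- with $g$ the function of this arc, set $G\Leftarrow G\circ g^{-1}$ and $h\Leftarrow h+\alpha$.

**Step 2: (Shared Arcs)** For each pair of paths, read the exponents $c_i(t)$ from the breakpoints of $S_q$, and identify arcs as in the proof of Theorem 2.

## 2.6 Examples

Take $m=h_0=1$ and two arcs with intercept $20$. If the slopes are $(1,2)$, then $J_1=[20,22]$ and $J_2=[19,24]$. If they are $(2,1)$, then $J_1=[20,23]$ and $J_2=[18,24]$. The pulse itself arrives identically in the two cases, but later probes reveal the order.

A pulse that is only short may fail. Keep $m=h_0=1$ and take slopes $(4,20,10,14)$. Then $(h_1,\dots,h_4)=(5,25,35,49)$ and $(\rho_1,\dots,\rho_4)=(5,5,7/5,7/5)$. Table 1 gives two choices of intercepts.

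**Table 1: Two Paths with the Same Arrival Time Function**

| Intercepts | $J_1$ | $J_2$ | $J_3$ | $J_4$ |
|---|---|---|---|---|
| 10, 15, 99, 60 | [10, 15] | [15, 40] | [99, 134] | [50, 99] |
| 35, 14, 50, 85 | [35, 40] | [10, 35] | [50, 85] | [85, 134] |

On both paths the pulse is short and $B_4=184$. In both cases $G'$ equals $1/5$ on $[10,40)$, equals $5/7$ on $[50,134)$, and equals $1$ elsewhere. The arrival time functions therefore coincide.

# CHAPTER 3: RECONSTRUCTION FROM DYNAMIC TRAFFIC ASSIGNMENT

In Chapter 2 the observer knew how many paths there were and could load each one. We now leave route choice to the users. The observer controls one demand function and sees one travel time function.

We use demands with two steps. The first disturbs the arrival times at all nodes. The second is much smaller and serves as a marker. The time at which an arc echoes the marker reveals the disturbance at the two ends of that arc.

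## 3.1 Notation, Definitions and Assumptions

Let $(N,A)$ be a finite acyclic directed graph without parallel arcs, in which every node and arc lies on a path from the origin $r$ to the destination $z$. Whenever an arc $a$ is under discussion, we write $a=(i,j)$.

A *steady network* is such a graph, with positive $\alpha_a$ and $\beta_a$, together with an $r$–$z$ flow $f$ of value $Q_0$ and numbers $\pi_i$ such that

$$0<f_a<1/\alpha_a,\qquad \pi_r=0,\qquad \tau_a:=\frac{\beta_a}{1-\alpha_af_a}=\pi_j-\pi_i.$$

The values $u_a=v_a=f_a$ and $X_a=f_a\tau_a$ then solve (1) and (2), and every path takes time $\pi_z$. This is a user equilibrium in which every arc is used.

The demand $Q(t)$ is stepwise, equals $Q_0$ before some time $t_0$, and ends at a horizon $H$. A *stepwise equilibrium* is a set of stepwise path flows that continue the steady state, sum to $Q(t)$, and use only paths minimizing $S_p(t)$. We use the following notation:

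- $\ell_i(t)$: earliest arrival time at node $i$ for a departure from $r$ at time $t$;
- $x_a(t)=\sum_{p\ni a}f_p(t)$: the part of the demand at time $t$ that will use arc $a$;
- $\mu_a=1/\alpha_a$ and $k_a=\mu_a-f_a$;
- $\kappa_a(t)=\mu_a-v_a(\ell_i(t))$, which equals $k_a$ in the steady state;
- $\Sigma$: the set of nonnegative integer combinations of the $\tau_a$;
- $[F](t)=F(t)-F(t-)$: the jump of a stepwise function $F$.

The observed function $\ell_z$ is called the *response*.

Vectors are indexed by $N\setminus\{r\}$, and the missing component is read as zero unless stated otherwise. Let $e_i$ be the unit vectors, let $e_r=0$, and let $b_a=e_j-e_i$. For positive numbers $\kappa_a$, define a matrix by

$$L(\kappa)\,w=\sum_{a}(\mu_aw_j-\kappa_aw_i)\,b_a.$$

**Lemma 4:** *The matrix $L(\kappa)$ is invertible.*

**Proof of Lemma 4:**

The component of $L(\kappa)^{\mathsf T}w$ at a node $n$ is

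$$\sum_{a=(i,n)}\mu_a(w_n-w_i)+\sum_{a=(n,j)}\kappa_a(w_n-w_j).$$

If all components vanish, each $w_n$ with $n\ne r$ is an average of its neighbors with positive weights. A positive maximum or a negative minimum would then spread to $r$, where $w_r=0$. Hence $w=0$. □

Put $L=L(k)$, $\lambda=L^{-1}e_z$ and $\gamma=(L^{\mathsf T})^{-1}e_z$.

An arc $(i,j)$ is *elementary* if it is the only directed path from $i$ to $j$. A path with the largest number of arcs between two nodes consists of elementary arcs. It follows that every $\tau_a$ is a sum of travel times of elementary arcs. It also follows that every node and every elementary arc lies on an $r$–$z$ path of elementary arcs.

A steady network is *regular* if:

- **(R1)** for every elementary arc $a$, the only expression of $\tau_a$ as a nonnegative integer combination of the arc travel times is the one consisting of arc $a$ alone;
- **(R2)** the numbers $\lambda_i$, $i\in N$, are distinct; and
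- **(R3)** $\gamma_i\ne\gamma_j$ for every elementary arc $(i,j)$.

## 3.2 Formulation of the Equilibrium Near a Steady State

By strict FIFO, every initial segment of a fastest path is itself fastest. In an equilibrium, flow that departs at $t$ therefore reaches each node $i$ of its path at $\ell_i(t)$. Hence $u_a(\ell_i(t))\ell_i'(t)=x_a(t)$. By (2), the derivative of $s_a(\ell_i(t))$ is $\alpha_a(x_a+\kappa_a\ell_i')$.

If every arc remains in use, then $s_a\circ\ell_i=\ell_j$, and so

$$x_a=\mu_a\ell_j'-\kappa_a\ell_i',\qquad\sum_ax_ab_a=Q\,e_z,\qquad \ell_r(t)=t.\tag{6}$$

Given $\kappa$ and $Q$, this is a linear system for the slopes with matrix $L(\kappa)$. Note that $\ell_r'=1$.

Define the *echo map* $E_a=\ell_i^{-1}\circ\ell_j$. A vehicle departing at $E_a(t)$ enters $a$ just as the vehicle departing at $t$ leaves it. Since $v_a(\ell_j(t))=x_a(t)/\ell_j'(t)$, we obtain

$$\kappa_a(E_a(t))=\kappa_a(t)\,\frac{\ell_i'(t)}{\ell_j'(t)}.\tag{7}$$

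**Lemma 5:** *Fix a steady network, $t_0$ and $H$. If $\delta=\sup_{t<H}|Q(t)-Q_0|$ is sufficiently small, then for $t<H$:*

*(i) there is a stepwise equilibrium satisfying (6) and (7), with $\kappa_a=k_a+O(\delta)$ and $\ell_i'=1+O(\delta)$;*

*(ii) every stepwise equilibrium has the same $\ell$ and $x$; and*

*(iii) every breakpoint of $\ell'$ is a breakpoint of $Q$ or of some $\kappa_c$. Every breakpoint of $\kappa_c$ has the form*

$$E_{a_n}\circ\dots\circ E_{a_1}(t_*)=t_*+\tau_{a_1}+\dots+\tau_{a_n}+O(\delta),$$

*where $n\ge1$, $a_n=c$, and $t_*$ is a breakpoint of $Q$.*

**Proof of Lemma 5:**

*Existence.* Let $\tau=\min_a\tau_a$. We solve (6) and (7) by induction over intervals of length $\tau/4$. Before $t_0$ we take $\kappa=k$ and $\ell_i(t)=t+\pi_i$.

Suppose that a solution with the stated bounds is known before $t_1$. For small $\delta$, we have $\ell_j(t_1)-\ell_i(t_1)>\tau/2$ on every arc. Equation (7) says that $\kappa_a(t)=K_a(\ell_i(t))$, where

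$$K_a=(\kappa_a\ell_i'/\ell_j')\circ\ell_j^{-1}.$$

This stepwise function is already known before $\ell_j(t_1)$, and it equals $k_a+O(\delta)$ there.

As long as only these known values are needed, (6) gives slopes $1+O(\delta)$, which lie in $[1/2,2]$. The known values therefore suffice until $t_1+\tau/4$. The slopes change only when $Q$ jumps or some $\ell_i$ crosses a breakpoint of a function $K_a$. Since each $\ell_i$ is increasing, this happens finitely often. The number of induction steps does not depend on $\delta$, so the bounds hold up to $H$.

We have $x_a=f_a+O(\delta)>0$. Decompose $x(t)$ into path flows on each interval where it is constant, and set

$$u_a\circ\ell_i=x_a/\ell_i',\qquad v_a\circ\ell_j=x_a/\ell_j',\qquad s_a=\ell_j\circ\ell_i^{-1}.$$

Then $\mu_a-v_a=K_a$, and (6) gives (2). This is the loading of these path flows. Every path arrives at $\ell_z(t)$, so they form an equilibrium.

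*Uniqueness.* Let $(\tilde\ell,\tilde x)$ belong to another stepwise equilibrium. Let $t_1$ be the largest time before which it agrees with $(\ell,x)$, and suppose that $t_1<H$.

The entrance rates of $a$ agree before $\ell_i(t_1)$, so its exit rates agree before the later time $\ell_j(t_1)$. Thus $\tilde\kappa(t_1)=\kappa(t_1)$, and at $t_1$ every arc lies on a fastest path in both equilibria. Just after $t_1$ all slopes and rates are constant. There $\tilde\ell_j'\le\alpha_a(\tilde x_a+\kappa_a\tilde\ell_i')$, with equality if $\tilde x_a>0$. Equivalently,

$$\tilde x_a=\max\{0,\ \mu_a\tilde\ell_j'-\kappa_a\tilde\ell_i'\}.$$

Suppose that the largest ratio $\tilde\ell_i'/\ell_i'$ is $C>1$, and let $W$ be the set of nodes attaining it. Since $r\notin W$, some arc enters $W$. We have $\tilde x_a>Cx_a$ on entering arcs and $\tilde x_a<Cx_a$ on leaving arcs. But the two flows have the same net inflow $\nu$ into $W$, namely $Q(t_1)$ or $0$. This gives $\nu>C\nu$, which is impossible.

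If the smallest ratio is $C<1$, then $C>0$ by Lemma 1, and the same argument gives $\nu<C\nu$. Hence all ratios equal $1$. The equilibria then agree beyond $t_1$, a contradiction.

*Breakpoints.* The first assertion of (iii) follows from (6). By (7), a breakpoint of $\kappa_c$ is the image under $E_c$ of a breakpoint of $\kappa_c$ or of $\ell'$. Since $E_c(t)=t+\tau_c+O(\delta)$, tracing breakpoints backwards reaches a breakpoint of $Q$ in a bounded number of steps. □

## 3.3 Analysis of the Response to Two Steps

Fix $H=3\pi_z$. For $-\pi_z<\sigma<H$ and small $\varepsilon>0$, consider the demand

$$Q(t)=Q_0+\varepsilon\,\mathbf 1_{t\ge0}+\varepsilon^2\,\mathbf 1_{t\ge\sigma}.\tag{8}$$

All limits are taken as $\varepsilon\to0$ with $\sigma$ fixed.

### 3.3.1 The First Step

**Lemma 6:** *The functions $(\ell_i(t)-t-\pi_i)/\varepsilon$ converge uniformly for $t<H$ to continuous piecewise linear functions $y_i$ that do not depend on $\sigma$. These vanish for $t\le0$, have all their breakpoints in $\Sigma$, and satisfy $y'(0)=\lambda$. If (R1) holds and $a$ is elementary, then*

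$$[y'](\tau_a)=k_a(\lambda_i-\lambda_j)\,L^{-1}b_a.\tag{9}$$

**Proof of Lemma 6:**

Subtracting the steady equations from (6) gives

$$L(\ell'-\mathbf 1)=(Q-Q_0)e_z+\sum_a(\kappa_a-k_a)\,\ell_i'\,b_a,\tag{10}$$

where $\mathbf 1$ is the vector of ones. Define $y'$ and $\hat\kappa$ to be zero for $t<0$, and to satisfy

$$Ly'(t)=\mathbf 1_{t\ge0}\,e_z+\sum_a\hat\kappa_a(t)b_a,\qquad \hat\kappa_a(t+\tau_a)=\hat\kappa_a(t)+k_a\big(y_i'(t)-y_j'(t)\big).\tag{11}$$

This recursion determines stepwise functions with breakpoints in $\Sigma$. It gives $\hat\kappa_a=0$ before $\tau_a$, and hence $y'(0)=\lambda$.

We claim that $(\kappa-k)/\varepsilon\to\hat\kappa$ and $(\ell'-\mathbf 1)/\varepsilon\to y'$ locally uniformly outside $\Sigma$. This is clear before $\min(0,\sigma)$, and we proceed over intervals of length $\tau/2$. If $t\notin\Sigma$, then $t-\tau_a\notin\Sigma$. Moreover $E_a^{-1}(t)\to t-\tau_a$ uniformly. Equation (7) therefore carries the convergence near $t-\tau_a$ to convergence of $(\kappa_a-k_a)/\varepsilon$ near $t$. Equation (10) then gives convergence of the slopes.

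The quotients are bounded by Lemma 5, and $\Sigma$ has finitely many points below $H$. Integration gives the uniform convergence to $y$.

Finally, let $a$ be elementary. For $c\ne a$, (R1) gives $\tau_a-\tau_c\notin\Sigma$, so $\hat\kappa_c$ does not jump at $\tau_a$. The jump of $\hat\kappa_a$ there is $k_a(\lambda_i-\lambda_j)$. Equation (9) follows from (11). □

### 3.3.2 The Second Step

**Lemma 7:** *Let $a$ be an elementary arc of a regular network. Suppose that $-\tau_a<\sigma<H-\tau_a$ and that $\sigma$ is not a difference of two elements of $\Sigma$. In every sufficiently small fixed neighborhood of $\sigma+\tau_a$, the response has exactly one breakpoint once $\varepsilon$ is small enough. This breakpoint is $E_a(\sigma)$, and*

$$\xi_a(\sigma):=\lim_{\varepsilon\to0}\frac{E_a(\sigma)-\sigma-\tau_a}{\varepsilon}=y_j(\sigma)-y_i(\sigma+\tau_a).\tag{12}$$

**Proof of Lemma 7:**

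The sets $\Sigma$ and $\sigma+\Sigma$ are disjoint and locally finite. By Lemma 5(iii), no $\kappa_c$ jumps at $\sigma$ when $\varepsilon$ is small. By the same lemma and (R1), the only possible breakpoint near $\sigma+\tau_a$ is $E_a(\sigma)$. Among $Q$ and the $\kappa_c$, only $\kappa_a$ can jump there. We must show that this jump is visible at $z$.

Subtracting (6) on the two sides of a time $t$ gives

$$L(\kappa(t-))\,[\ell']=[Q]\,e_z+\sum_{c}[\kappa_c]\,\ell'_{\mathrm{tail}(c)}(t)\,b_c.$$

At $\sigma$ this yields $[\ell']=\varepsilon^2(\lambda+o(1))$. By (7), the jump of $\kappa_a$ at $E_a(\sigma)$ is $\varepsilon^2\big(k_a(\lambda_i-\lambda_j)+o(1)\big)$. We apply the same identity at $E_a(\sigma)$ and use $e_z^{\mathsf T}L^{-1}b_a=\gamma_j-\gamma_i$. The result is

$$[\ell_z'](E_a(\sigma))=\varepsilon^2\big(k_a(\lambda_i-\lambda_j)(\gamma_j-\gamma_i)+o(1)\big).$$

This is nonzero by (R2) and (R3).

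By Lemma 6, the identity $\ell_i(E_a(\sigma))=\ell_j(\sigma)$ becomes

$$E_a(\sigma)+\pi_i+\varepsilon y_i(E_a(\sigma))=\sigma+\pi_j+\varepsilon y_j(\sigma)+o(\varepsilon).$$

Since $y_i$ is continuous, (12) follows. □

## 3.4 A Reconstruction Procedure

**Theorem 3** *Consider two regular steady networks with the same steady demand $Q_0$, and let $\pi_z$ be the steady travel time of the first. Suppose that for each $\sigma\in(-\pi_z,3\pi_z)$, their responses to the demand (8) agree before time $3\pi_z$ for all sufficiently small $\varepsilon$. Then there is an isomorphism of their directed graphs that preserves the origin, the destination, and every $\alpha_a$, $\beta_a$ and $f_a$.*

**Proof of Theorem 3:**

We construct the network from $Q_0$ and the responses alone.

**Step 0: (Initialization)** At early times $\ell_z(t)-t=\pi_z$, so $\pi_z$ is known. The limit in Lemma 6 then gives $y_z$.

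**Step 1: (Elementary Arcs)** By (9), (R2) and (R3), each elementary travel time $\tau_a\le\pi_z$ is a breakpoint of $y_z$. By (R1), these times are distinct, and none is a sum of two or more positive elements of $\Sigma$. Every other positive element of $\Sigma$ is a sum of two or more elementary travel times.

The elementary arcs therefore correspond exactly to those positive breakpoints of $y_z$ that are not sums of two or more positive breakpoints, with repetitions allowed. This lists the elementary arcs and their times $\tau_a$.

**Step 2: (Tails)** For each elementary arc, Lemma 7 gives $\xi_a(\sigma)$ for all but countably many $\sigma\in(-\tau_a,H-\tau_a)$. Continuity gives the remaining values. For $\sigma$ slightly above $-\tau_a$, equation (12) reads

$$\xi_a(\sigma)=-\lambda_i\,(\sigma+\tau_a).$$

Thus we know $\lambda_i$ for the tail of $a$. By (R2), these numbers can serve as names of the nodes. The origin is named $0$.

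**Step 3: (Heads)** Start with $y_r=0$ and $\pi_r=0$. Suppose that the tail of an elementary arc has been reached, and that $y_i$ is known before $H-\pi_i$. Then

$$\pi_j=\pi_i+\tau_a,\qquad y_j(\sigma)=\xi_a(\sigma)+y_i(\sigma+\tau_a)\quad\text{for }0\le\sigma<H-\pi_j.$$

The name of the head is $\lambda_j=y_j'(0)$. Every node is reached in this way, and $z$ is the node with no leaving elementary arc. We now know $N$, both ends of every elementary arc, the vectors $\pi$ and $\lambda$, and all the functions $y_i$ before time $2\pi_z$.

**Step 4: (The Matrix $L$)** For each elementary arc, (9) gives the vector

$$w_a:=\frac{[y'](\tau_a)}{\lambda_i-\lambda_j}=k_aL^{-1}b_a.$$

Along an $r$–$z$ path $p$ of elementary arcs, the vectors $b_a$ sum to $e_z$. Therefore

$$\sum_{a\in p}\frac1{k_a}\,w_a=\lambda.$$

The $b_a$ on a path are linearly independent, and hence so are the $w_a$. This equation thus determines $k_a$ for every $a\in p$. Every elementary arc lies on such a path, so $L^{-1}b_a$ is known for all of them. These $b_a$ span the whole space, because elementary arcs connect every node to $r$. Hence $L$ is known.

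**Step 5: (All Arcs)** Let $i,j\ne r$ with $\pi_i<\pi_j$. By the definition of $L$, the arc $a=(i,j)$ exists exactly when $L_{ij}\ne0$. In that case

$$\mu_a=-L_{ij},\qquad k_a=-L_{ji}.$$

The sum of column $j$ of $L$ is $\mu_{(r,j)}$ if the arc $(r,j)$ exists, and zero otherwise. The steady form of (6) is

$$L\mathbf 1=Q_0e_z+\sum_{a=(r,j)}k_ae_j,$$

which gives $k_a$ for the arcs leaving $r$. Finally,

$$\alpha_a=1/\mu_a,\qquad f_a=\mu_a-k_a,\qquad\beta_a=(\pi_j-\pi_i)\,k_a/\mu_a.$$

Both networks lead to the same construction, so they are isomorphic. □

We next show that regularity excludes few networks.

**Theorem 4** *Fix a graph as in Section 3.1 and a demand $Q_0>0$. The parameters $(\alpha,\beta)$ for which the graph carries a steady network that is not regular form a set of Lebesgue measure zero in $(0,\infty)^{2|A|}$.*

**Proof of Theorem 4:**

Choose numbers $\pi_i$ that increase along arcs with $\pi_r=0$, a positive flow $f$ of value $Q_0$, and positive numbers $k_a$. The steady networks on the graph are obtained from these choices by the smooth map

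$$\alpha_a=\frac1{k_a+f_a},\qquad\beta_a=\frac{(\pi_j-\pi_i)k_a}{k_a+f_a}.$$

The choices form an open subset of an affine space of dimension $(|N|-1)+(|A|-|N|+1)+|A|=2|A|$. A smooth map between spaces of equal dimension takes null sets to null sets. It suffices to show that almost every choice is regular.

For almost every $\pi$, the numbers $\pi_i$ with $i\neq r$ are rationally independent. Then $\tau_a=\sum_cn_c\tau_c$ implies $b_a=\sum_cn_cb_c$. If the $n_c$ are nonnegative integers, they form a unit flow from $i$ to $j$. In an acyclic graph such a flow is a path, and for an elementary arc it is $a$ itself. This proves (R1).

Fix such a $\pi$ and any $f$. The differences $\lambda_i-\lambda_j$ and $\gamma_i-\gamma_j$, for distinct nodes $i$ and $j$, are rational functions of $k$. We show that none vanishes identically. Take $k_a=Mf_a/\tau_a$ and let $M\to\infty$. Then

$$L/M\ \to\ L_0=\sum_a\frac{f_a}{\tau_a}\,b_ab_a^{\mathsf T}.$$

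The matrix $L_0$ is symmetric and positive definite, and $L_0\pi=\sum_af_ab_a=Q_0e_z$. Hence both $M\lambda$ and $M\gamma$ tend to $\pi/Q_0$. The numbers $\pi_i$, $i\in N$, are distinct. Thus (R2) and (R3) hold for almost every $k$, and Fubini's theorem completes the proof. □

## 3.5 Examples

Take the arcs $(r,1)$, $(1,z)$ and $(r,z)$, each with slope $1/2$, and with intercepts $1$, $3/2$ and $5/2$. For $Q_0=2$, each arc has $f_a=k_a=1$, and the travel times are $2$, $3$ and $5$. With the nodes ordered as $(1,z)$,

$$L=\begin{pmatrix}3&-2\\-1&4\end{pmatrix},\qquad\lambda=(0.2,\,0.3),\qquad\gamma=(0.1,\,0.3).$$

The network is regular. Step 1 finds the elementary times $2$ and $3$. Step 4 finds the vectors $(0.4,\,0.1)$ and $(-0.2,\,0.2)$. They sum to $\lambda$, so $k_a=1$ on both elementary arcs. The second column of $L$ has sum $2$, and Step 5 thereby discovers the direct arc $(r,z)$.

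Some condition such as regularity is necessary. Take a path of two arcs, and replace it by two copies that share only their ends and have all slopes doubled. Splitting the demand equally gives an equilibrium with the original response. The larger network is not regular.

# CHAPTER 4: CONCLUSIONS AND FURTHER DIRECTIONS OF RESEARCH

With positive affine performance functions and fixed paths, path travel times determine the arcs, their order and their sharing. In particular, one cannot merge two consecutive arcs, subdivide an arc, or interchange unequal arcs without changing the travel times for some stepwise input. For regular steady networks with one O-D pair, the equilibrium travel time alone determines the graph and its parameters.

These are statements about the model and about exact observations. Real roads need not produce its echoes, and we have not studied noise. The echo in Lemma 7 changes a slope only by an amount of order $\varepsilon^2$, so a stability estimate would be needed before any practical use.

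Two questions remain open. Theorem 3 takes limits over a family of demands, and we do not know whether one stepwise demand suffices. It would also be useful to classify the irregular networks that have equal responses, and in particular to decide whether they all arise by duplicating nodes, as in Section 3.5.
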